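# Trading Gradient Steps for Teleportations on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set teleportation moves the parameters to the steepest point that has the same loss. It is known to give local quadratic convergence, but it is expensive and is used sparingly. We determine what a limited number of exact teleportations is worth on smooth strongly convex losses, in unrestricted dimension and as the target error tends to zero. If the Hessian is Lipschitz, $m$ teleportations divide the optimal number of gradient evaluations by exactly $2^m$. If the derivatives up to order $m+1$ are Lipschitz and the top Hessian eigenvalue at the minimizer is separated from the others, the factor is the Fibonacci number $F_{2m+1}=2,5,13,34,\dots$. Under this separation, the optimal order of convergence increases from $2$ to $(3+\sqrt5)/2$ with the smoothness. Our bounds cover every teleportation schedule, and the lower bounds also hold for randomized methods.

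## 1 Introduction

Points with equal loss can be very different starting points for an optimizer. Teleportation exploits this by maximizing the gradient norm without changing the loss (Zhao et al., 2022). Zhao, Gower, Walters and Yu (2024, Proposition 3.2) study the case where the entire level set is reachable and the loss is smooth and strongly convex with Lipschitz Hessian. A suitably scaled gradient step after a teleportation is then a Newton step, so teleporting at every iteration converges quadratically near the minimizer.

Since teleportation is costly, their Section 3.3 asks when a single one suffices, and gives a condition that quadratics satisfy. Two quantitative questions remain. Is quadratic convergence the most that teleportation can deliver? If only $m$ teleportations are affordable, how many gradient evaluations can they save, and when should they be used?

We answer both questions for smooth strongly convex losses, at high accuracy and in unrestricted dimension. A gradient evaluation that is followed by $j$ teleportations is worth $a_j$ ordinary gradient evaluations, for an explicit integer sequence $a_j$. Our contributions are:

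- upper and lower bounds with matching leading exponent for every schedule of gradient evaluations and exact teleportations;
- a proof that order $2$ is optimal under the assumptions of Zhao et al. (2024);
- an extrapolation method of higher order for smoother losses with a separated top eigenvalue, and a proof that its order is optimal;
- a proof that a fixed number of teleportations at initialization does not improve the optimal worst-case asymptotic rate.

## 2 Related Work

**Teleportation.** The link to Newton's method is due to Zhao et al. (2022; 2024). Mishkin et al. (2025) show that teleportation does not improve the worst-case strongly convex rate of gradient descent with non-adaptive step sizes. They also prove faster rates under Hessian stability. These results concern gradient descent. We know of no earlier local order above $2$, and of no lower bound for arbitrary methods with a teleportation budget.

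**Gradient extremals and methods with memory.** Near a nondegenerate minimizer with simple Hessian spectrum, the steepest points of the level sets lie on a curve. See Bégout et al. (2026), who credit the local description of such curves to D'Acunto and Kurdyka. We need a dimension-free version with more derivatives, and apply Richardson extrapolation along the curve. Recurrences similar to ours govern scalar root finding with memory (Traub, 1964). The optimality proofs in that setting also use perturbations that vanish at earlier queries (Brent et al., 1973).

**Oracle lower bounds.** We use the classical tridiagonal operator and resisting rotations (Nemirovsky & Yudin, 1983; Nesterov, 2018), and random rotations for randomized methods (Woodworth & Srebro, 2016). Arjevani et al. (2019) prove doubly logarithmic lower bounds for second-order methods. Wu et al. (2026) study gradient–Hessian trade-offs for non-convex losses. Those oracles are local, whereas teleportation solves a global problem.

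Reductions to block Krylov methods (Chewi et al., 2023; Dereziński et al., 2026) advance many Krylov sequences at once, which would lose the constants we seek. We use a volume argument instead. It is an elementary counterpart of the determinant formula for products of matrix Blaschke factors (Potapov, 1955).

## 3 Optimal Rates with a Teleportation Budget

This section states the main theorem, describes the optimal method, and derives the consequences for scheduling. Proofs are in the appendix.

**Losses.** Fix an integer $p\ge2$ and constants $0<\mu<L$, $0\le\gamma<L-\mu$, and $M,R>0$. The class $\mathcal F$ contains the $C^p$ losses $\mathcal L:\mathbb R^d\to\mathbb R$, for all $d\ge2$, such that:

- $\mu I\preceq\nabla^2\mathcal L\preceq LI$, and $\nabla^j\mathcal L$ is $M$-Lipschitz in operator norm for $2\le j\le p$;
- the minimizer satisfies $\|w^*\|\le R$;
- the two largest eigenvalues of $\nabla^2\mathcal L(w^*)$, counted with multiplicity, satisfy $\lambda_1-\lambda_2\ge\gamma$.

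The case $p=2$, $\gamma=0$ is the setting of Zhao et al. (2024, Proposition 3.2).

**Oracles.** A *gradient call* at $w$ returns $\mathcal L(w)$ and $\nabla\mathcal L(w)$. A *teleportation* at $w$ returns a point
$$w^+\in\arg\max\{\|\nabla\mathcal L(x)\|:\mathcal L(x)=\mathcal L(w)\},$$
its loss, its gradient $g$, and the Lagrange multiplier $\lambda$, which satisfies $\nabla^2\mathcal L(w^+)g=\lambda g$. Ties may be broken arbitrarily. A method knows the class and may query any points. Its *error* is the distance from its output to $w^*$.

A run with $m$ teleportations has *schedule* $n=(n_0,\dots,n_m)$ if it makes $n_k$ gradient calls in phase $k$, the period in which exactly $k$ teleportations have been completed.

**Weights.** Let $r=p-1$ if $\gamma>0$, and $r=1$ if $\gamma=0$. Set $a_0=1$ and $a_j=0$ for $j<0$. For $j\ge1$, set
$$a_j=a_{j-1}+(a_{j-1}+a_{j-2}+\dots+a_{j-r}).$$
Finally, let
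$$W(n)=\sum_{k=0}^m a_{m-k}\,n_k,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac{L-\gamma}{\mu}.$$

**Theorem 3.1.** *Let $0<q_-<q<q_+<1$. There is a constant $C$, depending only on $q_\pm$ and the parameters of $\mathcal F$, with the following properties.*

*(a) For every schedule $n$, some deterministic method with that schedule satisfies, on every loss in $\mathcal F$,*
$$\mathrm{error}\le q_+^{\,W(n)-Ca_m}.$$

*(b) For every deterministic method that makes at most $T$ calls, and every $d\ge3T+3$, there are a loss in $\mathcal F$ on $\mathbb R^d$ and valid oracle replies for which*
$$\mathrm{error}\ge q_-^{\,W(n)+Ca_m}.$$
*Here $n$ is the schedule of the run, which may be chosen adaptively. For a randomized method, the same bound holds with probability at least $0.9$ in a suitable larger dimension. If $\gamma>0$ or $p=2$, every teleportation in the run has a unique maximizer.*

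The weights satisfy $a_j=\Theta(\tau_r^j)$, where $\tau_r>1$ solves $1=\tau^{-1}+\sum_{i=1}^r\tau^{-i}$. For $j\le r$ we have $a_j=F_{2j+1}$, because $F_{2j}=F_1+F_3+\dots+F_{2j-1}$.

| Class | $a_1,\dots,a_5$ | Order $\tau_r$ |
|---|---|---|
| $p=2$ or $\gamma=0$ | 2, 4, 8, 16, 32 | $2$ |
| $p=3$, $\gamma>0$ | 2, 5, 12, 29, 70 | $1+\sqrt2\approx2.414$ |
| $p=4$, $\gamma>0$ | 2, 5, 13, 33, 84 | $\approx2.547$ |
| $p\to\infty$, $\gamma>0$ | 2, 5, 13, 34, 89 | $(3+\sqrt5)/2\approx2.618$ |

### 3.1 Teleportation beyond Newton's method

The $k$-th teleportation provides a Newton point $u_k=w_k^+-g_k/\lambda^{(k)}$, where $\lambda^{(k)}$ is its multiplier. It also provides a signed slope $\rho_k=\|g_k\|\operatorname{sign}\langle g_k,g_1\rangle$. When $\gamma>0$, all Newton points near $w^*$ lie on one curve, parametrized by the slope. This curve passes through $w^*$ with zero velocity, which allows extrapolation.

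**Algorithm 1 (Extrapolated teleportation).** Start with a constant number of gradient descent steps, and discard any teleportations scheduled during them. Use all later gradient calls for the local method of Lemma A.1. After the $k$-th retained teleportation, move to
$$\hat w_k=\frac{\sum_i c_iu_i}{\sum_i c_i},\qquad c_i=\frac1{\rho_i^2\prod_{j\ne i}(\rho_i-\rho_j)},\tag{1}$$
where $i$ and $j$ range over the last $\min(k,r)$ teleportations.

For $r=1$, (1) is the step of Zhao et al. (2024). For $r=2$, it is
$$\hat w_k=\frac{\rho_{k-1}^2u_k-\rho_k^2u_{k-1}}{\rho_{k-1}^2-\rho_k^2}.$$

**Corollary 3.2 (Optimal order).** *As $\varepsilon\to0$, guaranteeing error $\varepsilon$ on $\mathcal F$ takes $\log_{\tau_r}\ln(1/\varepsilon)+O(1)$ calls in total. With a bounded number of gradient calls per phase, the worst-case error after $m$ teleportations is at least $\exp(-O(\tau_r^m))$.*

### 3.2 How much do $m$ teleportations save

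Let $N_m(\varepsilon)$ be the least number of gradient calls that guarantees error $\varepsilon$ on $\mathcal F$ when at most $m$ teleportations are allowed.

**Corollary 3.3.** *For fixed $m$ and $\varepsilon\to0$,*
$$N_m(\varepsilon)=(1+o(1))\,\frac{\ln(1/\varepsilon)}{a_m\ln(1/q)},\qquad\text{so}\qquad \frac{N_0(\varepsilon)}{N_m(\varepsilon)}\to a_m .$$
*The optimum is attained by teleporting after all gradient calls. A method that instead teleports before all gradient calls needs $(1-o(1))N_0(\varepsilon)$ of them.*

In particular, one teleportation at best halves the number of gradient calls. This holds for every $M>0$, although on a quadratic the first Newton point is already $w^*$.

The theorem also separates a teleportation from a Hessian evaluation. Run $N/2$ gradient steps, evaluate the Hessian once, and reuse it for $N/2$ Newton-type steps (Shamanskii, 1967). Each of these multiplies the error by $e^{-\Omega(N)}$, so the final error is $e^{-\Omega(N^2)}$. By Theorem 3.1(b), matching this with $N$ gradient calls requires at least $\log_{\tau_r}N-O(1)$ teleportations.

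## 4 Losses on Which No Method Is Faster

The lower bound has two ingredients.

**Prescribing the teleportations.** We design the convex conjugate $F$ of the loss. The loss at the point with gradient $g$ is $\langle g,\nabla F(g)\rangle-F(g)$, which is linear in $F$. This lets us arrange the global inequality $\|\nabla\mathcal L\|^2\le2\Lambda(\mathcal L-\min\mathcal L)$, with equality exactly on a chosen set. Every teleportation is then known in closed form. Finding $w^*$ amounts to solving a linear system with right-hand side $\beta_*$, and the $k$-th teleportation solves it for a nearby right-hand side $\beta_k$.

**Charging the gradient calls.** A method may spend gradient calls on any combination of these systems. We measure its remaining uncertainty by a seminorm on right-hand sides. One gradient call shrinks every volume in this seminorm by at most the factor $q_-$, however many systems are involved. The progress on $\beta_1,\dots,\beta_m,\beta_*$ therefore comes out of one shared budget, and this yields the weights $a_j$.

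## 5 Discussion

Quadratic convergence is optimal under the assumptions of Zhao et al. (2024). Within the classes $\mathcal F$, beating it requires both more smoothness and a spectral gap, and the order always stays below $(3+\sqrt5)/2$.

Our results concern exact teleportation over the whole level set, with exact arithmetic. They are sharp in the leading exponent for a fixed class, and we have not optimized $C$. The lower bounds need the dimension to grow with the number of calls. They do not address smaller symmetry orbits, stochastic gradients or non-convex losses, so they do not conflict with the gains from early teleportation observed in neural networks.

# Appendix

Appendix A proves the upper bound. Appendix B constructs the hard loss, and Appendix C proves the lower bound and the corollaries.

Constants $c,C>0$, and those in $O(\cdot)$, depend only on the class and on $q_\pm$. A map is *$k$-regular* if its derivatives of orders $0,\dots,k$ are bounded and Lipschitz with such constants. If $F$ is the convex conjugate of $\mathcal L$, then
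$$\nabla F=(\nabla\mathcal L)^{-1},\qquad \nabla^2F(g)=\nabla^2\mathcal L(\nabla F(g))^{-1}.\tag{2}$$
Both Hessians will be bounded above and below. Differentiating (2) shows that if one is $(p-2)$-regular, so is the other. It also shows that if the Lipschitz constants of one Hessian and its derivatives are $O(\eta)$, with $\eta\le1$, then so are those of the other.

## A Extrapolated Teleportation

**Lemma A.1.** *There is a constant $\varepsilon_*>0$ such that, starting from any $x$ with $\|x-w^*\|\le\varepsilon_*$, $N$ gradient calls give error at most $Cq_+^N\|x-w^*\|$.*

*Proof.* We use a restarted minimal residual method. Fix $\ell$ with $3q^{\ell-1}\le q_+^{\ell+1}$. With $\ell+1$ calls, compute $g_0=\nabla\mathcal L(x)$ and $g_{j+1}=\nabla\mathcal L(x+g_j)-g_0$ for $j<\ell$. Writing $H=\nabla^2\mathcal L(w^*)$, we have $g_j=H^jg_0+O(\|g_0\|^2)$.

Let $P$ be the Chebyshev polynomial of degree $\ell-1$ for $[\mu,L-\gamma]$, normalized by $P(0)=1$. The polynomial $(1-t/\lambda_1)P(t)$ is at most $2q^{\ell-1}$ in absolute value on the spectrum of $H$. Its coefficients are bounded by a constant $C_1$.

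Choose $b_1,\dots,b_\ell\in[-C_1,C_1]$ to minimize $\|g_0+\sum_jb_jg_j\|$, and set $x'=x+\sum_jb_jg_{j-1}$. Then
$$\nabla\mathcal L(x')=g_0+\textstyle\sum_jb_jg_j+O(\|g_0\|^2).$$
For small $\varepsilon_*$, this has norm at most $3q^{\ell-1}\|g_0\|$. Repeat the procedure $\lfloor N/(\ell+1)\rfloor$ times. ∎

**Lemma A.2.** *Every Newton point $u=w^+-g/\lambda$ satisfies $\|u-w^*\|\le C\|g\|^2$. If $r\ge2$, there are a unit vector $e_0$ and an $(r-1)$-regular curve $\varphi$ on $[-c,c]$, with $\varphi(0)=0$, such that whenever $0<\|g\|\le c$,*
$$u=w^*+\rho\,\varphi(\rho),\qquad \rho=\|g\|\operatorname{sign}\langle g,e_0\rangle .$$
*Moreover, $g/\rho$ is within $30^\circ$ of $e_0$.*

*Proof.* Let $G=\nabla^2F$. Since $G(g)g=g/\lambda$,
$$u-w^*=\int_0^1\big[G(tg)-G(g)\big]g\,dt.\tag{3}$$
This proves the first claim.

Now let $r\ge2$, so that $\gamma>0$ and $r-1=p-2$. The smallest eigenvalue $1/\lambda_1$ of $G(0)$ is separated from the others by at least $\gamma/L^2$. Let $e_0$ be its unit eigenvector. On a ball of constant radius, let $e(g)$ be the normalized projection of $e_0$ onto the lowest eigenspace of $G(g)$. The resolvent formula for this projection shows that $e$ is $(p-2)$-regular.

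The function $E(g)=\mathcal L(\nabla F(g))-\mathcal L(w^*)$ increases to infinity along rays, and equals $\frac12\langle g,G(0)g\rangle+O(\|g\|^3)$. A teleported gradient $g$ minimizes $E$ on its sphere, since otherwise rescaling would give a larger gradient at the same level. Comparing $g$ with $\|g\|e_0$ gives $1/\lambda\le1/\lambda_1+O(\|g\|)$. For small $g$, it follows that $1/\lambda$ is the lowest eigenvalue of $G(g)$. Hence $g=\rho\,e(g)$, which also gives the angle bound.

For $|\rho|\le c$, the map $g\mapsto\rho\,e(g)$ is a $\frac12$-contraction of the ball. By implicit differentiation, its unique fixed point $g(\rho)$ is $(p-2)$-regular. In view of (3), take
$$\varphi(\rho)=\int_0^1\big[G(tg(\rho))-G(g(\rho))\big]e(g(\rho))\,dt.\qquad∎$$

**Proof of Theorem 3.1(a).** First suppose that the initial error is below a small constant. Stop if a zero gradient is returned. Let $\varepsilon_k$ be the error at the end of phase $k$. Smoothness gives $|\rho_{k+1}|\le L\varepsilon_k$.

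When $r\ge2$, the slopes in Algorithm 1 agree with those of Lemma A.2 up to a common sign. Such a sign does not affect (1).

Assume inductively that $|\rho_{j+1}|\le|\rho_j|/3$ for $j<k$, and let $\ell=\min(k,r)$. For $r\ge2$, in divided difference notation,
$$\sum_ic_i(u_i-w^*)=\varphi[0,\rho_{k-\ell+1},\dots,\rho_k],\qquad \sum_ic_i=(-1)^{\ell-1}\frac{\sum_i1/\rho_i}{\prod_i\rho_i}.$$
The second expression is the divided difference of $\rho^{-2}$. The first is bounded, because $\varphi^{(\ell-1)}$ is Lipschitz. Also $|\sum_i1/\rho_i|\ge1/(2|\rho_k|)$. Therefore
$$\|\hat w_k-w^*\|\le C|\rho_k|\prod_i|\rho_i|.$$
For $r=1$, this is the first claim of Lemma A.2. Lemma A.1 now gives $|\rho_{k+1}|\le C\rho_k^2\le|\rho_k|/3$, which continues the induction. It also gives, for a constant $C_2\ge1$,
$$\varepsilon_k\le C_2\,q_+^{n_k}\,\varepsilon_{k-1}\prod_{i=1}^{\ell}\varepsilon_{k-i}.$$

Set $y_k=\log_{q_+}(C_2\varepsilon_k)$, and $y_k=0$ for $k<0$. Then $y_0\ge n_0$ and $y_k\ge n_k+y_{k-1}+\sum_{i=1}^ry_{k-i}$. Hence $y_m\ge W(n)$.

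A constant number $N_*$ of gradient descent steps from the origin reaches the required initial error. Removing these calls from the schedule lowers $W$ by at most $N_*a_m$. If the schedule has fewer than $N_*$ gradient calls, then $W(n)\le N_*a_m$, and the output $0$ satisfies the bound. ∎

## B A Loss with Prescribed Teleportations

### B.1 The quadratic part

Write $b=q_-$. For a Hilbert space $\mathcal U$, let $\mathcal Y=\ell^2(\mathbb N_0;\mathcal U)$. Let $S$ be the forward shift on $\mathcal Y$, and let $\mathcal C$ be the space of sequences supported at position $0$. Define
$$A=c_0\big(1+b^2-b(S+S^*)\big),\qquad Ju=\sqrt{1-b^2}\,(u,bu,b^2u,\dots).$$
The spectrum of $A$ lies in $[c_0(1-b)^2,c_0(1+b)^2]$. Since $b<q$, we can choose $c_0$ and $\Lambda$ such that
$$\mu<c_0(1-b)^2,\qquad c_0(1+b)^2+\gamma<\Lambda<L.$$

The map $J$ is an isometry, $S^*J=bJ$, and $AJ\,\mathcal U\subset\mathcal C$. The operator $D=A^{-1}-\Lambda^{-1}$ is positive definite. It acts identically on all coordinates of $\mathcal U$, so $J^*D^{-1}J=\alpha I$ for a scalar $\alpha$.

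If $v=D^{-1}Ju$, then $(\Lambda-A)v\in\mathcal C$. The square-summable solutions of this three-term recurrence are geometric, so
$$S^*v=\zeta v,\qquad\text{where }\zeta\in(-1,0),\quad \zeta+\zeta^{-1}=\frac{c_0(1+b^2)-\Lambda}{c_0b}.\tag{4}$$

**Lemma B.1.** *There are a constant $\eta>0$, an infinite-dimensional $\mathcal U$, a Hilbert space $\mathcal T$, and a function $h$ on $\mathcal T\oplus\mathcal Y$ that satisfies the derivative bounds of $\mathcal F$. Its minimizer $w^*=(0,\eta J\beta_*)$ has norm at most $R$, and $\nabla^2h(w^*)=\Lambda I\oplus A$. Furthermore:*

*(i) The $\mathcal Y$-component of $\nabla h(s,y)$ lies in $Ay+\mathcal C$.*

*(ii) The $k$-th teleportation, made at $w\ne w^*$, has a valid reply of the following form. The gradient has $\mathcal Y$-component $v_k\in D^{-1}J\,\mathcal U$, and the point has $\mathcal Y$-component $v_k/\Lambda+\eta J\beta_k$. There is a number $\sigma_k\ge\frac\mu2\|w-w^*\|$ with $\|\beta_k-\beta_*\|\le C\sigma_k$.*

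*(iii) Let $s_1\le\dots\le s_r$ be the $r$ smallest numbers among $\sigma_1,\dots,\sigma_k$ and $r$ copies of $1$. Then*
$$d_k:=\operatorname{dist}\big(\beta_*,\operatorname{span}(\beta_1,\dots,\beta_k)\big)\ge \frac{c}{\sqrt{k+1}}\;s_1\prod_{l=1}^rs_l .$$

*If $\gamma>0$ or $p=2$, then $\mathcal T=\mathbb R$ and every level set has a unique steepest point.*

### B.2 Proof when $\gamma>0$ or $p=2$

In this case $r=p-1$.

**The curve.** Let $\mathcal U$ have coordinates $(i,j)$, where $i\ge0$ and $j\in\{0,\dots,p-1\}\setminus\{1\}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put
$$B_j(t)=t^j\chi(t),\qquad Z_j(t)=-t\int_0^t\frac{B_j(x)-B_j(0)}{x^2}\,dx .$$
Then $Z_j-tZ_j'=B_j-B_j(0)$. On $[-\frac12,\frac12]$, the function $Z_j$ is a polynomial of degree at most $p-1$ with $Z_j(0)=Z_j'(0)=0$. It is affine on each of the half-lines $t\ge1$ and $t\le-1$.

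Define $\mathcal U$-valued curves by
$$\beta_{ij}(\sigma)=2^{-ip}B_j(2^i\sigma),\qquad z_{ij}(\sigma)=2^{-ip}Z_j(2^i\sigma),\qquad \xi(\sigma)=\sigma z'(\sigma).$$
With $\beta_*=\beta(0)$, we have $\beta=\beta_*+z-\xi$.

The derivatives of $\beta_{ij}$ and $z_{ij}$ of orders $1,\dots,p-1$ decay geometrically in $i$. Their $p$-th derivatives vanish unless $\frac12<2^i|\sigma|<1$, which holds for at most one $i$. Hence $\beta'$, $z'$ and $\xi'$ are $(p-2)$-regular.

**The coupling term.** Fix a smooth $\omega(t)\ge\max(1,|t|)$ that equals $1$ for $|t|\le\frac12$ and equals $|t|$ for $|t|\ge2$. Let
$$\Psi_j(t,x)=Z_j(t)\,x\,\chi\big(x/\omega(t)\big),\qquad \Phi(\sigma,u)=\sum_{i,j}2^{-i(p+1)}\Psi_j(2^i\sigma,2^iu_{ij}).$$
If $\|u\|\le|\sigma|/2$, every cutoff equals $1$, and so $\Phi=\langle z(\sigma),u\rangle$. Each term vanishes at the origin together with its first two derivatives.

We claim that $\nabla^2\Phi$ is $(p-2)$-regular. The support of $\Psi_j$ lies in $|x|\le\omega(t)$. For $|t|\ge2$, $\Psi_j$ is a sum of homogeneous functions of degrees $2$ and $1$. Thus for $k\ge2$, the $k$-th derivative of the $(i,j)$ term has norm at most
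$$C\,2^{-i(p+1-k)}(1+2^i|\sigma|)^{2-k}.$$
For $k\le p$ these bounds are uniformly summable. For $k=p+1$, the terms with $2^i|\sigma|\ge\frac12$ sum to $O(1)$.

In the remaining terms, $\Psi_j=Z_j(t)x\chi(x)$ has degree at most $p-1$ in $t$. Any nonzero partial derivative of order $p+1$ therefore differentiates at least twice in $x$. Along a unit direction $(\delta\sigma,\delta u)$, these terms contribute at most $C\sum_{ij}\delta u_{ij}^2\le C$. By polarization, the partial sums have uniformly Lipschitz $p$-th derivatives, which proves the claim.

**The loss.** Let $\pi(\sigma)=e^{1/\sigma}$ for $\sigma<0$, and $\pi(\sigma)=0$ otherwise. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
$$\psi''=\eta\alpha\langle z',\xi'\rangle+\pi.$$
Then $\psi''$ is $(p-2)$-regular, $\psi''(0)=0$, and
$$\sigma\psi'-\psi=\tfrac12\eta\alpha\|\xi\|^2+\int_0^\sigma t\,\pi(t)\,dt .$$
The integral is positive for $\sigma<0$ and zero for $\sigma\ge0$. For $g=(\sigma,v)\in\mathbb R\oplus\mathcal Y$, set
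$$F(g)=\frac{\sigma^2}{2\Lambda}+\frac12\langle v,A^{-1}v\rangle+\eta\big[\langle J\beta_*,v\rangle+\Phi(\sigma,J^*v)+\psi(\sigma)\big].$$

Let $h$ be the conjugate of $F$. For small $\eta$, (2) shows that $h$ satisfies the derivative bounds of $\mathcal F$. Its minimizer is $\nabla F(0)=(0,\eta J\beta_*)$, which has norm at most $R$. Its minimum is $0$, and its Hessian there is $\Lambda\oplus A$.

If $\nabla h(s,y)=(\sigma,v)$, then $y=\nabla_vF\in A^{-1}v+J\,\mathcal U$. Multiplying by $A$ proves (i).

**The teleportations.** The loss at the point with gradient $g$ is $E(g)=\langle g,\nabla F(g)\rangle-F(g)$. For all $g$,
$$E(g)-\frac{\|g\|^2}{2\Lambda}=\frac12\langle v,Dv\rangle+O(\eta\|g\|^2).$$
For small $\eta$, this is positive when $g\ne0$ and $\|v\|\ge|\sigma|/2$. When $\|v\|<|\sigma|/2$, completing the square gives the exact identity
$$E(g)-\frac{\|g\|^2}{2\Lambda}=\frac12\big\|D^{1/2}(v-v(\sigma))\big\|^2+\eta\int_0^\sigma t\,\pi(t)\,dt,\qquad v(\sigma)=-\eta D^{-1}J\xi(\sigma).$$

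We have $\|v(\sigma)\|\le C\eta|\sigma|$ and $\|v'(\sigma)\|\le C\eta$. Consequently $\|\nabla h\|^2\le2\Lambda h$ everywhere, with equality exactly where the gradient is $(\sigma,v(\sigma))$ for some $\sigma\ge0$. The norm of this vector increases strictly from $0$ to $\infty$. Each level set therefore has exactly one steepest point. Its $\mathcal Y$-component is
$$A^{-1}v(\sigma)+\eta J(\beta_*+z(\sigma))=v(\sigma)/\Lambda+\eta J\beta(\sigma).$$
If the query is $w$, then $4\sigma^2\ge\|g\|^2=2\Lambda h(w)\ge\mu^2\|w-w^*\|^2$. This proves (ii), with $\sigma_k=\sigma$ and $\beta_k=\beta(\sigma_k)$.

**The distance bound.** Choose $i\ge0$ with $2^{-i}\le s_r<2^{1-i}$, and put $t_l=2^is_l<2$. Let $P=1$ if $r=1$. Otherwise let
$$P(t)=t_1\Big(1+t\sum_{l<r}t_l^{-1}\Big)\prod_{l<r}(t_l-t).$$
This polynomial has degree at most $p-1$, bounded coefficients, and no linear term. Place its coefficients in the coordinates $(i,\cdot)$ of a vector $u\in\mathcal U$. Then $\|u\|\le C$ and
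$$\langle u,\beta(\sigma)\rangle=2^{-ip}P(2^i\sigma)\chi(2^i\sigma).$$
This vanishes at $s_1,\dots,s_{r-1}$ and for all $\sigma\ge s_r$, so it vanishes at $\sigma_1,\dots,\sigma_k$. Its value at $0$ is at least $\frac14s_1\prod_{l\le r}s_l$. This proves (iii). ∎

### B.3 Proof when $\gamma=0$ and $p\ge3$

In this case $r=1$. Apply the construction of B.2 with one coordinate, the single scale $i=0$, and the profile $B(t)=t^2\chi(t)+1-\chi(t)$. This profile equals $t^2$ on $[-\frac12,\frac12]$ and is constant outside $(-1,1)$, so the same estimates apply. It satisfies $\min(t^2,1)\le B(t)\le C|t|$. Call the resulting dual function $F^\circ$.

Let $F$ be the direct sum of copies of $F^\circ$ indexed by $0,1,2,\dots$, plus the linear term $\eta\langle Je_0,v\rangle$. Here $\mathcal T=\mathcal U=\ell^2(\mathbb N_0)$, with standard basis $(e_k)$. A direct sum preserves bounds on derivatives of order at least two. It also preserves (i) and the inequality $\|\nabla h\|^2\le2\Lambda h$.

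Equality holds when the gradient is $(\sigma,v(\sigma))$ in one copy, with $\sigma\ge0$, and zero in the others. Answer the $k$-th teleportation in copy $k$. This gives (ii), with $\beta_*=e_0$ and $\beta_k=e_0+B(\sigma_k)e_k$.

The vector $e_0-\sum_{j=1}^ke_j/B(\sigma_j)$ is orthogonal to $\beta_1,\dots,\beta_k$. Hence $d_k\ge s_1^2/\sqrt{k+1}$, which is (iii). ∎

## C The Lower Bound

### C.1 One call shrinks volumes by a bounded factor

We track a closed subspace $K\subset\mathcal Y$, starting from $K=\mathcal C$.

- At a gradient call, we adjoin $Sy$ for some $y\in K$.
- At the $k$-th teleportation, we adjoin $J\beta_k$ and then $v_k$.

Each step preserves $S^*K\subset K$. In particular, adjoining $Sy$ is the same as adjoining $Ay$.

Define the seminorm $|u|_K=b^{-1}\operatorname{dist}(Ju,K)$ on $\mathcal U$. It equals $\|u\|$ initially and never increases. The *volume* of a finite family of vectors is the square root of its Gram determinant in this seminorm.

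**Lemma C.1.** *Adjoining $Sy$ or $v_k$ multiplies the volume of any finite family by at least $b$.*

*Proof.* Let $K'$ be the new space. Set $t=0$ in the first case and $t=\zeta$ in the second. Then $(S^*-t)K'\subset K$, using (4) in the second case. Since $(S^*-t)Ju=(b-t)Ju$ and $\|S^*-t\|\le1-t$,
$$|u|_{K'}\ge\frac{b-t}{1-t}\,|u|_K\ge b\,|u|_K .$$
The squared seminorms differ by a positive semidefinite form of rank at most one. If the old Gram matrix is nonsingular, the eigenvalues of the new one relative to it all equal $1$, except for one that is at least $b^2$. If it is singular, there is nothing to prove. ∎

**Lemma C.2.** *Suppose that each teleportation query and the output satisfy*
$$\|w-w^*\|\ge\tfrac12\eta b\,|\beta_*|_K\tag{5}$$
*for the current $K$. Then the error is at least $b^{W(n)+Ca_m}$.*

*Proof.* We may assume that no teleportation is made at $w^*$. Otherwise, stop at the first such query and regard it as the output. The argument below then gives it a positive error, a contradiction.

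Let $K_k$ be the space at the end of phase $k$, and put $\beta_{m+1}=\beta_*$. For $0\le k\le m$, let $o_k$ be the unit vector along the component of $\beta_{k+1}$ orthogonal to $\beta_1,\dots,\beta_k$. Set $\theta_k=|o_k|_{K_k}\le1$. If this component is zero, omit $o_k$ and set $\theta_k=1$.

*Step 1: a shared budget.* We claim that for every $k$,
$$\theta_0\theta_1\cdots\theta_k\ge b^{\,n_0+\dots+n_k+k}.\tag{6}$$
During phase $j\le k$, track the volume of $(o_j,\dots,o_k)$. It starts at $1$ and ends at $\theta_k$. Adjoining $J\beta_{j+1}$ to $K_j$ is the same as adjoining $Jo_j$. By the base-times-height formula, doing so and dropping $o_j$ divides the volume by $\theta_j$. Each of the other $n_0+\dots+n_k+k$ enlargements multiplies it by at least $b$. This proves (6).

*Step 2: the next teleportation level.* For $k<m$, the triangle inequality gives
$$\theta_kd_k\le|\beta_{k+1}|_{K_k}+\|\beta_{k+1}-\beta_*\|\le|\beta_*|_{K_k}+2\|\beta_{k+1}-\beta_*\|\le C\sigma_{k+1}.$$
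The last step uses (5) and Lemma B.1(ii).

Let $\sigma_{m+1}$ denote the final error. Since $\theta_md_m=|\beta_*|_{K_m}$, the same bound holds for $k=m$. Also $\theta_kd_k\le\|\beta_*\|\le C$. Therefore
$$\min(\sigma_{k+1},1)\ge c\,\theta_kd_k,\qquad 0\le k\le m.\tag{7}$$

*Step 3: the recurrence.* Put $\ell_k=\log_b\theta_k\ge0$ and $x_k=\log_b\min(\sigma_{k+1},1)\ge0$. Define $X_k=0$ for $k<0$, and
$$X_k=\ell_k+C(k+1)+X_{k-1}+\sum_{i=1}^rX_{k-i}\qquad(k\ge0).$$
This sequence is nondecreasing. If $x_j\le X_j$ for all $j<k$, then the numbers in Lemma B.1(iii) satisfy $\log_bs_i\le X_{k-i}$. By (7), $x_k\le X_k$ as well. Hence
$$x_m\le X_m=\sum_{k=0}^ma_{m-k}\big(\ell_k+C(k+1)\big).$$

By (6), each partial sum of the $\ell_k$ is at most the corresponding partial sum of the $n_k+1$. The weights $a_{m-k}$ decrease in $k$, so summation by parts allows us to replace $\ell_k$ by $n_k+1$. Finally, $a_{m-k}\le2^{-k}a_m$. Thus $x_m\le W(n)+Ca_m$. ∎

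### C.2 Proof of Theorem 3.1(b) for deterministic methods

During the run, we build a linear isometry $U$ from a growing subspace of $\mathbb R^d$ into $\mathcal T\oplus K$.

If a query $w$ has a component orthogonal to the current domain, send that direction to a unit vector of $\mathcal C$ orthogonal to the current range. Such a vector exists because $\mathcal C$ is infinite-dimensional. Compute the reply of $h$ at $Uw=(s,y)$, and update $K$ as in C.1, using this $y$. By Lemma B.1, the reply vectors lie in $\mathcal T\oplus K$. Extend $U$ so that its range contains them, and return their preimages. Embed the output in the same way as a query.

Every embedded query, and the output, lies in the current $\mathcal T\oplus K$. Its distance from $w^*$ is therefore at least $\eta b|\beta_*|_K$, so (5) holds.

Each call uses at most three dimensions, and the output uses one. Since $d\ge3T+3$, we can extend $U$ to an isometry from $\mathbb R^d$ into $\mathcal T\oplus\mathcal Y$ whose range contains $w^*$, and also contains $\mathcal T$ when $\mathcal T=\mathbb R$. Then $\mathcal L=h\circ U$ belongs to $\mathcal F$.

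It remains to check that the replies are valid for $\mathcal L$. We have $\nabla\mathcal L(x)=U^*\nabla h(Ux)$, so the gradient replies are correct. Moreover $\|\nabla\mathcal L(x)\|\le\|\nabla h(Ux)\|$, with equality at each returned teleportation point. These points are therefore maximizers for $\mathcal L$, with the same multipliers, and they are unique whenever they are unique for $h$. Lemma C.2 completes the proof. ∎

### C.3 Proof of Theorem 3.1(b) for randomized methods

**A finite-dimensional model.** In B.3, keep only $T+1$ copies. In B.2, keep only the scales with $2^{-i}\ge\frac12b^{(T+C)a_T}$. All constants are uniform under this truncation. The induction in Lemma C.2 gives $\sigma_k\ge b^{(T+C)a_T}$ at each stage, so the proof of (iii) never uses a deleted scale.

By the spectral theorem, we may identify $\mathcal Y$ with $L^2(\nu;\mathcal U)$, where $A$ is multiplication by $x$ and $\mathcal C$ consists of the constants. The ranges of $J$ and $D^{-1}J$ consist of the multiples of $1/x$ and of $1/(\Lambda-x)$, respectively. All the spaces $K$ therefore lie in $\mathcal U\otimes V$, where
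$$V=\operatorname{span}\{1,x,\dots,x^T,\ 1/x,\ 1/(\Lambda-x)\}.$$
By Carathéodory's theorem, some finitely supported probability measure on the spectrum of $A$ induces the same inner product on $V$. Replace $\nu$ by this measure. The construction of $h$ applies unchanged. The spaces $K$ and their seminorms are the same as before, so Lemma C.2 still applies.

Next, append a space $\mathcal Y'$ made of many further copies of $L^2(\nu)$, and add $\frac12\langle y',Ay'\rangle$ to $h$. Since $A\prec\Lambda I$, this does not change the teleportation replies.

**A random rotation.** Let $\mathcal L=h\circ U$, where $U$ is a Haar-random orthogonal map. Reveal $U$ only on the queries and the output, and reveal $U^{-1}$ only on the replies. Conditional on what has been revealed, the image of a new orthogonal direction is uniform on the unit sphere orthogonal to the revealed range. It can thus be generated by projecting and normalizing a fresh standard Gaussian vector. So every embedded query, and the output, lies in the span of earlier replies and $T+1$ independent Gaussian vectors.

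Let $\mathcal Z$ be spanned by the projections of these Gaussian vectors onto the eigenspaces of $A$ in $\mathcal Y\oplus\mathcal Y'$. Then $A\mathcal Z\subset\mathcal Z$. Within each of the finitely many eigenspaces, $\mathcal Z$ is a uniformly random subspace of dimension $T+1$. With enough copies in $\mathcal Y'$, the following event has probability at least $0.9$: every $(y,y')\in\mathcal Z$ satisfies $\|y\|\le\|y'\|$. On this event,
$$\operatorname{dist}(x,\mathcal Z)\ge\|x\|/\sqrt2\qquad\text{for all }x\in\mathcal Y.\tag{8}$$

By induction, each embedded query and the output lie in $\mathcal T\oplus(K+\mathcal Z)$. Indeed, at a gradient call at $(s,y+z)$ with $y\in K$ and $z\in\mathcal Z$, it suffices to adjoin $Ay$ to $K$. Inequality (8) now gives (5), and Lemma C.2 gives the error bound. Averaging over $U$ yields a fixed loss on which the bound holds with probability at least $0.9$. ∎

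### C.4 Proofs of the corollaries

With $N$ gradient calls, $W(n)\le a_mN$, and equality holds when all of them come first. If all of them come last, then $W(n)=N$. Applying Theorem 3.1 with $m$ fixed, and then letting $q_\pm\to q$, proves Corollary 3.3.

For Corollary 3.2, take $n_0$ to be a constant larger than $C$, and take all other $n_k$ to be zero. Part (a) gives error $\exp(-\Omega(\tau_r^m))$. Conversely, part (b) bounds $\ln(1/\mathrm{error})$ by $O(a_m(N+1))=O(\tau_r^{m+N})$. If all $n_k$ are bounded, then $W(n)=O(a_m)$, which gives the last claim. ∎
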